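# Optimal Multi-Distribution Learning for Every Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-distribution learning, a learner samples on demand from $k$ distributions and returns a mixture of hypotheses from a class of VC dimension $d$. Zhang, Zhan, Chen, Du and Lee showed that minimizing the largest of the $k$ risks takes $\widetilde\Theta((d+k)/\varepsilon^2)$ samples. We determine the minimax sample complexity for every continuous objective of the risks, with any number $R$ of losses and any prescribed size of the returned mixture. It equals $d$ times a geometric parameter of the objective, the *decoy number*, up to logarithmic factors, a small change of accuracy, and the cost of evaluating one hypothesis. A single algorithm attains this rate, with no convexity assumption and no game dynamics.

All quasi-convex Lipschitz objectives cost $\widetilde O((d+k\log(eR))/\varepsilon^2)$, which gives the optimal rate for the multi-loss problem. Ignoring the $s$ worst distributions multiplies the leading term by $\min\{k,\varepsilon^{-s}\}$ for fixed $s$. Averaging only $m\ll1/\varepsilon$ hypotheses multiplies it by $1+k/m^2$. The characterization also extends to sampling through any finite menu of priced or mixed sources.

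## 1 Introduction

Consider a learner that can request samples from any of $k$ unknown distributions $\mathcal D_1,\dots,\mathcal D_k$. Each hypothesis $h$ in a class $\mathcal H$ is scored by $R$ losses on each distribution, which gives a *risk matrix* $L(h)\in[0,1]^{k\times R}$. An objective $\Phi:[0,1]^{k\times R}\to\mathbb R$ says how these risks are traded against each other. The learner must return a mixture $\pi$ of hypotheses such that

$$
\Phi(L(\pi))\le \mathsf{OPT}+\varepsilon,\qquad\text{where }\ \mathsf{OPT}=\inf_{h\in\mathcal H}\Phi(L(h)),\quad L(\pi)=\mathbb E_{h\sim\pi}L(h). \tag{1}
$$

Multi-distribution learning (MDL) usually refers to $R=1$ and $\Phi=\max$ (Blum et al., 2017; Haghtalab et al., 2022). Its applications often call for other objectives.

- *Fairness.* Power means of the group risks interpolate between average and worst-case performance (Cousins, 2021). Penalties for unequal error rates are not even monotone in the risks.
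- *Unreliable sources.* One corrupted distribution can dominate the maximum. Trimmed maxima and quantiles avoid this, but they are not convex.
- *Several criteria.* Calibration and subgroup requirements attach many losses to each distribution.

**Limits of prior results.** For a Lipschitz objective and $R=1$, uniform convergence on each distribution gives the bound $\widetilde O(dk/\varepsilon^2)$. For the maximum, Zhang et al. (2024) reduced this to the optimal $\widetilde O((d+k)/\varepsilon^2)$, answering a question of Awasthi et al. (2023). Peng (2024) independently obtained that rate up to a subpolynomial factor.

Both proofs solve a zero-sum game, so they do not apply to nonconvex objectives. Even for the maximum, the bound of Zhang et al. for $R$ losses has an extra factor $\min\{k,\log R\}$. They also ask what happens when sampling is constrained. These are all cases of one question.

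> **Question.** Given an arbitrary objective, how many samples does it take to learn from $k$ distributions, and how should they be allocated?

**Main contributions.** We answer this with one parameter. For $p,q\in[0,1]$, let

$$\mathsf h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$$

be the squared Hellinger distance between Bernoulli laws. For vectors and matrices, $\mathsf h$ is the maximum over entries. Write $a_i$ for row $i$ of a matrix $a$. Let $\mathsf{conv}_m(S)$ be the set of averages of $m$ elements of $S$, with repetition allowed, and let $\mathsf{conv}_\infty(S)$ be the convex hull.

**Definition 1 (Decoy number).** A finite list of pairs $(a^j,b^j)$ of matrices in $[0,1]^{k\times R}$ is an *$(m,\varepsilon)$-decoy family* if

$$
\Phi(b)>\max_j\Phi(a^j)+\varepsilon\qquad\text{for all } b\in\mathsf{conv}_m(\{b^j\}_j). \tag{2}
$$

Weights $\lambda_j\ge0$ are *feasible* if

$$
\sum_j\lambda_j\,\mathsf h^2(a^j_i,b^j_i)\le1\qquad\text{for all } i\in[k]. \tag{3}
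$$

The *decoy number* $\kappa_m(\Phi,\varepsilon)$ is the supremum of $\sum_j\lambda_j$ over decoy families and feasible weights. It is zero if no family exists.

A decoy has true risks $b^j$, but on a small sample it may appear to have the good risks $a^j$. Condition (2) says that mixing decoys does not help. Condition (3) says that no single distribution exposes many of them.

Let $\mathsf N_m$ be the minimax number of samples needed to achieve (1) with probability $1-\delta$, over classes of dimension at most $d$, when $\pi$ must be an average of $m$ hypotheses. The case $m=\infty$ allows any finite mixture. Section 2 gives the precise model. Call $\Phi$ *$(\gamma,\rho)$-regular* if $\mathsf h(a,b)\le\rho$ implies $|\Phi(a)-\Phi(b)|\le\gamma$. For each $\gamma>0$, every continuous objective has this property for some $\rho>0$.

**Theorem 1.** *Let $\Phi$ be continuous and $(\gamma,\rho)$-regular, with $0<4\gamma<\varepsilon$ and $0<\rho\le1/2$. Let $m\in\mathbb N\cup\{\infty\}$, $\delta\le1/4$ and $\Lambda=\log\frac{k\log(eR)}{\rho\delta}$. There is a universal constant $C$ such that:*

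*(a)*
$$
\mathsf N_m\le C\Big(d\,\kappa_m(\Phi,\varepsilon-4\gamma)\,\Lambda^2+d+\frac{k(\Lambda^2+\log R)}{\rho^2}\Big).
$$

*(b) If $d\ge C\log(k/\rho)$, then*
$$
\mathsf N_m\ge\frac{d\,\kappa_m(\Phi,\varepsilon+2\gamma)}{C\log^2(1/\rho)}.
$$

Up to logarithms, the last term in (a) is the cost of estimating the risk matrix of one hypothesis. It can be dropped when $d$ is large. Take $\gamma=\varepsilon/5$ and let $\rho$ be the largest admissible power of $1/2$. Then either $\rho=1/2$, or a single pair shows that $\kappa_m(\Phi,\varepsilon/5)\ge1/(4\rho^2)$. Thus, when $d\ge k\log(eR)$ and (b) applies,

$$
\widetilde\Omega\big(d\,\kappa_m(\Phi,2\varepsilon)\big)\le\mathsf N_m\le\widetilde O\big(d+d\,\kappa_m(\Phi,\varepsilon/5)\big).
$$

Computing the decoy number is a problem about finite sets of matrices, and it is often easy. Table 1 lists the rates that we derive in this way. Theorem 3 extends the characterization to constrained sampling.

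| Problem | Earlier upper bound | Optimal rate (Theorem 2) |
|---|---|---|
| Quasi-convex Lipschitz objectives, $R=1$ (worst case) | $dk$ | $d+k$ |
| Maximum over $R\ge2$ losses | $(d+k\log R)\min\{k,\log R\}$ | $d+k\log R$ |
| Maximum ignoring $s$ distributions, $s$ fixed | $dk$ | $d\min\{k,\varepsilon^{-s}\}+k$ |
| The same with $s\gtrsim\log k$, such as the median | $dk$ | $dk$ |
| Maximum, averaging $m\le1/(16\varepsilon)$ hypotheses | $dk$ | $d+k+dk/m^2$ |
| Maximum, averaging $m\ge4\log(2k)/\varepsilon$ hypotheses | $d+k$ if $m=\widetilde\Omega(\varepsilon^{-2})$ | $d+k$ |

*Table 1. Sample complexities multiplied by $\varepsilon^2$, up to logarithmic factors. The earlier bounds come from uniform convergence or from Zhang et al. (2024).*

**Related work.** Other recent work on MDL studies derandomization (Larsen et al., 2024), rounds of adaptivity (Haghtalab et al., 2025), active learning (Zhang and Zhou, 2025) and bounded label noise (Hanashiro et al., 2026). We know of no earlier characterization across objectives.

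Several of our ingredients have precedents.

- A growing, reused training set and a hard class with independent coordinates both appear in Zhang et al. (2024).
- Abernethy et al. (2022) steer sampling with a validation set.
- Our allocation rule is a multiplicative update of the kind used in online covering (Alon et al., 2009).
- We reuse validation data through the description-length argument of Dwork et al. (2015) and Blum and Hardt (2015).
- Definition 1 is analogous to fractional block sensitivity (Tal, 2013). Its dual resembles the allocation program of Chernoff (1959).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\Lambda$, and $c,C$ denote universal constants. Lipschitz continuity refers to the entrywise maximum norm. For probability measures, $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

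## 2 Problem formulation

**Hypotheses and losses.** The learner knows a class $\mathcal H$, a data space $\mathcal Z$ and a vector loss $\ell:\mathcal H\times\mathcal Z\to[0,1]^R$. Row $i$ of the risk matrix is $L_i(h)=\mathbb E_{z\sim\mathcal D_i}\ell(h,z)$. We assume the usual measurability conditions.

We say that $(\mathcal H,\ell)$ has *dimension at most $d$* if, on any $n\ge d$ data points, the tuple $(\ell(h,z_1),\dots,\ell(h,z_n))$ takes at most $(en/d)^d$ values as $h$ varies. By the Sauer–Shelah lemma, this covers binary classes of VC dimension $d$ with any losses that depend on $h$ through its prediction. It also covers every class with at most $2^d$ elements.

**Sampling and output.** At each step the learner chooses an index $i$, using its past observations and its own randomness, and receives a fresh sample from $\mathcal D_i$. It finally returns an *$m$-mixture*. For finite $m$, this is the uniform distribution on a list of $m$ members of $\mathcal H$, with repetition allowed. For $m=\infty$, it is any finitely supported distribution on $\mathcal H$.

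The quantity $\mathsf N_m$ is the least $N$ with the following property. For every $(\mathcal H,\ell)$ of dimension at most $d$, some learner draws at most $N$ samples and achieves (1) with probability at least $1-\delta$ for all $\mathcal D_1,\dots,\mathcal D_k$.

## 3 Algorithm

The algorithm repeatedly minimizes the empirical objective. It then adds training data on the distributions where the minimizer has overfitted.

Let $C_0$ be a sufficiently large universal constant, and set

$$
n_0=\Big\lceil\frac dk+\frac{32}{\rho^2}\log\frac{8kR}{\delta}\Big\rceil,\qquad B=\lceil C_0\Lambda\rceil,\qquad \bar n=2^Bn_0,\qquad\mathcal N=\{n_0,2n_0,4n_0,\dots,\bar n\},
$$

$$
\bar T=\Big\lceil\frac{k(2B+1)}{\rho^2}\Big\rceil,\qquad v=\Big\lceil\frac8{\rho^2}\log\frac{6kR(\bar T+1)^{B+1}}{\delta}\Big\rceil .
$$

We regard each distribution as having a training stream of length $\bar n$, revealed on demand. Let $\widehat L_{i,n}(h)$ be the average loss on the first $n$ points of stream $i$. For $\mathbf n=(n_1,\dots,n_k)$, let $\widehat L_{\mathbf n}(h)$ be the matrix with rows $\widehat L_{i,n_i}(h)$.

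> **Algorithm 1 (Doubling on overfit).**
>
> Draw $v$ validation samples from each distribution, independently of the training streams. Let $V(\cdot)$ be the risk matrix on these samples. Set $n_i=n_0$ and $c_i=0$ for all $i$.
>
> For $t=1,\dots,\bar T$:
>
> 1. **Fit.** Choose $h^t\in\arg\min_h\Phi(\widehat L_{\mathbf n}(h))$ by a fixed rule that uses only training data. Put $a^t=\widehat L_{\mathbf n}(h^t)$ and $b^t=V(h^t)$.
> 2. **Test.** If some $m$-mixture $\pi$ of $h^1,\dots,h^t$ satisfies $\Phi(V(\pi))\le\max_{\tau\le t}\Phi(a^\tau)+\varepsilon-3\gamma$, return it.
> 3. **Grow.** For each $i$, add
> $$g_i^t=\mathsf h^2(a_i^t,b_i^t)\,\mathbf 1\{\mathsf h(a_i^t,b_i^t)>\rho\}$$
> to $c_i$. If $c_i\ge1$ and $n_i<\bar n$, double $n_i$ and reset $c_i$ to zero.

The minimum in Step 1 exists because only finitely many empirical matrices occur. The sampling rule in Step 3 does not involve $\Phi$.

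## 4 Overview of the key ideas

**One overfitting budget for all distributions.** Uniform convergence gives $n_i\,\mathsf h^2(\widehat L_{i,n_i}(h),L_i(h))=\widetilde O(d)$ for each $i$. However, a single hypothesis cannot overfit this much on many distributions at once. After small deviations are discarded, the *sum* over $i$ is $\widetilde O(d)$. Step 3 therefore costs $\widetilde O(d)$ samples per round, amortized.

**A long run is a decoy family.** Each training set doubles only logarithmically many times, so $\sum_tg_i^t=\widetilde O(1)$ for every $i$. Up to a logarithm, this is condition (3) with equal weights. As long as the test fails, the pairs $(a^t,b^t)$ also satisfy (2). The number of rounds is therefore $\widetilde O(\kappa_m)$.

**A decoy family is a hard instance.** Make $2^{\Omega(d)}$ independent copies of each decoy, and replace one copy of some $b^j$ by $a^j$. The learner has to find that copy. This requires $\Omega(d)$ units of information about the pair $(a^j,b^j)$. By (3), one sample supplies only $\widetilde O(1/\kappa_m)$ units, on average over $j$.

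## 5 Analysis of the algorithm (proof of Theorem 1(a))

### 5.1 Key lemmas

Define

$$\psi(a,b)=\big(\mathsf h^2(a,b)-\rho^2/16\big)_+,\qquad \Gamma=4d\log\frac{2ek\bar n}{d}+4\log\frac{3e}{\delta}.$$

We have $\Gamma\le Cd(B+\Lambda)$ with $C$ independent of $C_0$, and $\bar n\ge2^Bd/k$. For large enough $C_0$ it follows that

$$
\Gamma=O(d\Lambda)\qquad\text{and}\qquad\bar n\ge2\Gamma/\rho^2. \tag{4}
$$

**Lemma 1 (Overfitting budget).** *With probability at least $1-\delta/3$, all $h\in\mathcal H$ and $\mathbf n\in\mathcal N^k$ satisfy*

$$\sum_{i=1}^kn_i\,\psi\big(\widehat L_{i,n_i}(h),L_i(h)\big)\le\Gamma .$$

*Proof.* See Appendix B.1.

**Lemma 2 (Validation reuse).** *With probability at least $1-\delta/3$, we have $\mathsf h(V(h^t),L(h^t))\le\rho/4$ in every round.*

*Proof.* See Appendix B.2.

Fix $h^\star$ with $\Phi(L(h^\star))\le\mathsf{OPT}+\gamma$. By Lemma 5(iii) in Appendix A, the event

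$$
\mathsf h\big(\widehat L_{\mathbf n}(h^\star),L(h^\star)\big)\le\rho\quad\text{for all }\mathbf n\in\mathcal N^k \tag{5}
$$

fails with probability at most $2kR\sum_{n\in\mathcal N}e^{-2n\rho^2}\le\delta/3$. We now assume (5) and the conclusions of both lemmas.

### 5.2 Completing the proof

**Step 1: any returned mixture is accurate.** By (5), $\Phi(a^t)\le\mathsf{OPT}+2\gamma$ in every round. Lemma 2 and joint convexity of $\mathsf h^2$ give $\mathsf h(V(\pi),L(\pi))\le\rho/4$. A mixture that passes the test therefore satisfies

$$\Phi(L(\pi))\le\Phi(V(\pi))+\gamma\le\mathsf{OPT}+\varepsilon .$$

**Step 2: the cost per round.** Let $n_i^t$ be the training size used to fit $h^t$. Suppose $x=\mathsf h(a_i^t,b_i^t)>\rho$. The triangle inequality gives $\mathsf h(a_i^t,L_i(h^t))\ge3x/4$, and hence $\psi(a_i^t,L_i(h^t))\ge x^2/2$. Lemma 1 then yields

$$
\sum_in_i^tg_i^t\le2\Gamma. \tag{6}
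$$

A doubling from size $n$ draws $n$ new samples. It happens only after the values $g_i^t$ observed at that size have summed to at least one. The doublings in the first $T$ rounds thus draw at most $\sum_{t\le T}\sum_in_i^tg_i^t\le2\Gamma T$ samples.

**Step 3: the total overfit on each distribution.** By (4) and (6), $g_i^t=0$ whenever $n_i^t=\bar n$. So every counter is below one at the end of every round. It is reset at most $B$ times, each time from a value below two. Therefore

$$
\sum_tg_i^t\le2B+1\qquad\text{for all }i. \tag{7}
$$

**Step 4: the number of rounds.** Suppose the first $T$ tests fail. Form $\tilde a^t$ from $a^t$ by replacing row $i$ with $b_i^t$ whenever $g_i^t=0$. Then

$$\Phi(\tilde a^t)\le\Phi(a^t)+\gamma,\qquad\mathsf h^2(\tilde a_i^t,b_i^t)=g_i^t.$$

Since test $T$ failed, $(\tilde a^t,b^t)_{t\le T}$ is an $(m,\varepsilon-4\gamma)$-decoy family. By (7), the weights $1/(2B+1)$ are feasible. Hence

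$$T\le(2B+1)\,\kappa_m(\Phi,\varepsilon-4\gamma).$$

Moreover, (2) forces $\tilde a^t\ne b^t$, so each of these rounds has some $g_i^t>\rho^2$. Summing (7) over $i$ gives $T<\bar T$. The algorithm therefore returns a mixture.

**Step 5: the sample count.** The total number of samples is at most

$$k(n_0+v)+2\Gamma(2B+1)\,\kappa_m(\Phi,\varepsilon-4\gamma).$$

Since $v=O((\Lambda^2+\log R)/\rho^2)$, this is the claimed bound. Halting with an arbitrary output before this budget is exceeded makes the bound hold on every run. ∎

**Remark 1.** For $m=\infty$, the same bound holds when $\mathsf{OPT}$ is the infimum over mixtures. Minimize over mixtures in Step 1 of the algorithm, and take $h^\star$ to be a mixture. Lemma 1 extends to mixtures because $\psi$ is jointly convex, and the rest of the proof is unchanged.

## 6 A matching lower bound (proof of Theorem 1(b))

The first lemma realizes two nearby risk vectors by two nearby distributions, with no dependence on $R$.

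**Lemma 3.** *Let $a,b\in[0,1]^R$ and $\eta=\mathsf h^2(a,b)$. There are distributions $P,P'$ on $\{0,1\}^R$ with means $a,b$ such that $\mathsf H^2(P,P')\le4\eta\log(e/\eta)$. The right side is read as zero when $\eta=0$.*

*Proof.* See Appendix C.1.

The second lemma says that a planted alternative is hard to find. Its condition on the learner's allocation needs to be checked only under the null instance.

**Lemma 4.** *Let $(Q_i)_{i\le k}$ be a null instance. For $u\in[M]$, let the instance $(Q_i^u)_{i\le k}$ have densities $f_i^u=dQ_i^u/dQ_i$ satisfying*

$$f_i^u\le F,\qquad\mathsf{KL}(Q_i^u\|Q_i)\le K_i,\qquad\mathbb E_{Q_i}[f_i^uf_i^{u'}]=1\quad(u\ne u').$$

*Assume $\log M\ge C\log(2F)$. A learner with a bounded sample budget draws $n_i$ samples from distribution $i$ and outputs $S\subseteq[M]$. Let $E$ be the event that $|S|\le F$ and $\sum_in_iK_i\le\frac1{100}\log M$. Writing $\mathbb P_0$ and $\mathbb P_u$ for the laws of its run, we have*

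$$\frac1M\sum_u\mathbb P_u(u\notin S)\ge\mathbb P_0(E)-\frac1{10}.$$

*Proof.* See Appendix C.2.

**Step 1: preparing the family.** Take an $(m,\varepsilon+2\gamma)$-decoy family with feasible weights of total $\kappa>0$. It suffices to prove the bound with this $\kappa$.

Maximizing $\sum_j\lambda_j$ subject to (3) is a bounded linear program with $k$ constraints. It has an optimal solution with at most $k$ nonzero weights. Subfamilies of decoy families are decoy families, so we may assume there are $J\le k$ pairs.

Next, replace $a_i^j$ by $b_i^j$ whenever $\mathsf h(a_i^j,b_i^j)\le\rho$. The result is an $(m,\varepsilon+\gamma)$-decoy family, and the weights remain feasible. Each $\eta_{ij}=\mathsf h^2(a_i^j,b_i^j)$ is now either zero or larger than $\rho^2$.

**Step 2: the instances.** Apply Lemma 3 to $a_i^j,b_i^j$ to obtain $P_{ij},P'_{ij}$. Set

$$\beta=\rho^2/2,\qquad Q_{ij}=(1-\beta)P'_{ij}+\beta P_{ij}.$$

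Then $dP_{ij}/dQ_{ij}\le1/\beta$. By convexity of $\mathsf H^2$ and Lemma 5(iv),

$$
K_{ij}:=\mathsf{KL}(P_{ij}\|Q_{ij})\le C\eta_{ij}\log^2(1/\rho). \tag{8}
$$

Let $M=\lfloor2^d/k\rfloor$ and $\mathcal H=[J]\times[M]$, so that $|\mathcal H|\le2^d$. The assumption on $d$ gives $\log M\ge d/2$, and it gives the size condition of Lemma 4 with $F=1/\beta$.

A data point is an array $z=(z_h)_{h\in\mathcal H}$ of vectors in $\{0,1\}^R$, and $\ell(h,z)=z_h$. In the null instance, distribution $i$ draws the entries independently, with $z_{(j,u)}\sim Q_{ij}$. In instance $(j,u)$, the single entry $z_{(j,u)}$ has law $P_{ij}$ instead, for every $i$. That instance has $\mathsf{OPT}\le\Phi(a^j)$. For fixed $j$, the densities for distinct $u$ are independent under the null, so Lemma 4 applies.

**Step 3: some decoy receives little attention.** Consider a learner that uses at most $N$ samples. By (3) and (8),

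$$
\sum_j\lambda_j\,\mathbb E_0\sum_in_iK_{ij}\le CN\log^2(1/\rho). \tag{9}
$$

If $N\le c\,d\kappa/\log^2(1/\rho)$, then some $j$ has $\mathbb E_0\sum_in_iK_{ij}\le\frac1{1000}\log M$. For this $j$, let $S=\{u:\pi(j,u)>\beta\}$, where $\pi$ is the output. Always $|S|\le1/\beta$, so Markov's inequality gives $\mathbb P_0(E)\ge0.9$. By Lemma 4, there is an instance $(j,u)$ on which $\pi(j,u)\le\beta$ with probability at least $0.8$.

**Step 4: the learner fails.** In that instance, every other hypothesis $(j',u')$ has risks within $\beta$ of $b^{j'}$ in every entry. When $\pi(j,u)\le\beta$, the matrix $L(\pi)$ is therefore within $2\beta=\rho^2$, entrywise, of

$$b=\sum_{j',u'}\pi(j',u')\,b^{j'}\in\mathsf{conv}_m(\{b^{j'}\}_{j'}).$$

So $\mathsf h(L(\pi),b)\le\rho$, and

$$\Phi(L(\pi))\ge\Phi(b)-\gamma>\Phi(a^j)+\varepsilon\ge\mathsf{OPT}+\varepsilon.$$

The failure probability is at least $0.8>\delta$. ∎

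**Remark 2.** For $R=1$, the hard class consists of the binary classifiers $z\mapsto z_h$, with the zero-one loss and constant label $0$. Theorem 1 thus also holds with the minimax taken over binary VC classes. As in Zhang et al. (2024), the output is a mixture over $\mathcal H$.

## 7 Optimal rates for specific objectives

A function is *quasi-convex* if its sublevel sets are convex. For $R=1$ and $s<k$, let $\Phi_s$ be the $(s+1)$-st largest risk.

**Theorem 2.** *Suppose $\varepsilon\le c$, $\delta\le1/4$ and $d\ge C\log(k/\varepsilon)$.*

*(i) Every quasi-convex 1-Lipschitz objective has*
$$\mathsf N_\infty=\widetilde O\Big(\frac{d+k\log(eR)}{\varepsilon^2}\Big).$$
*This is tight when $\Phi$ is the largest entry of the risk matrix.*

*(ii) For $\Phi_s$ with fixed $s\ge1$ and $\varepsilon\le1/(16s)$,*
$$\mathsf N_\infty=\widetilde\Theta_s\Big(\frac{d\min\{k,\varepsilon^{-s}\}+k}{\varepsilon^2}\Big).$$
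*If instead $C\log k\le s<k$, then $\mathsf N_\infty=\widetilde\Theta(dk/\varepsilon^2)$.*

*(iii) For $R=1$, $\Phi=\max$ and $m\le1/(16\varepsilon)$,*
$$\mathsf N_m=\widetilde\Theta\Big(\frac{d+k+dk/m^2}{\varepsilon^2}\Big).$$
*If $m\ge4\log(2k)/\varepsilon$, then $\mathsf N_m=\widetilde\Theta((d+k)/\varepsilon^2)$.*

The proof, in Appendix D, mostly consists of estimating decoy numbers.

Part (ii) shows that permission to ignore outliers makes learning harder, because the benchmark receives the same permission. When $k\ge1/\varepsilon$, ignoring a single distribution changes the leading term from $d/\varepsilon^2$ to $d/\varepsilon^3$.

Part (iii) interpolates between the proper-learning lower bound of Zhang et al., which is the case $m=1$, and their main upper bound. For $d\ge k$, the smallest ensemble that attains the optimal rate has size $\widetilde\Theta(\min\{\sqrt k,1/\varepsilon\})$.

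**Remark 3.** The Hellinger metric also captures fast rates. Suppose the best worst-case risk is at most $\nu$, and use $\Phi(b)=\min\{\max_ib_i,\nu+2\varepsilon\}$. This objective is quasi-convex, and $|\sqrt{\Phi(a)}-\sqrt{\Phi(b)}|\le\sqrt2\,\mathsf h(a,b)$. It is therefore $(\varepsilon/5,\rho)$-regular with $\rho\asymp\varepsilon/\sqrt{\nu+\varepsilon}$. Appendix D.1 and Theorem 1 give $\widetilde O((d+k)(\nu+\varepsilon)/\varepsilon^2)$ samples. This recovers the known realizable and small-loss rates (Blum et al., 2017; Zhang and Zhou, 2025).

## 8 Extension: constrained sampling

Suppose that data must be bought from a finite *menu* $\mathcal W\subseteq\{w\in\mathbb R_{\ge0}^k:\|w\|_1\le1\}$. After spending $y_w$ on each item $w$, the learner may have drawn up to $\sum_wy_ww_i$ samples from $\mathcal D_i$. Define

$$\mathsf{cost}(\mathbf n)=\min\Big\{\sum_wy_w:\ y\ge0,\ \sum_wy_ww\ge\mathbf n\Big\},$$

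and assume $U=\mathsf{cost}(1,\dots,1)$ is finite. Note that $U\ge k$.

The standard basis vectors $e_i$ give on-demand sampling, and scaled basis vectors give unequal prices. A one-element menu gives passive sampling in fixed proportions. General menus describe sources that each supply a blend of the distributions.

Define $\kappa_m^{\mathcal W}$ as in Definition 1, with (3) replaced by

$$\sum_iw_i\sum_j\lambda_j\,\mathsf h^2(a_i^j,b_i^j)\le1\qquad\text{for all }w\in\mathcal W.$$

**Theorem 3.** *Under the assumptions of Theorem 1, the minimax cost satisfies the lower bound (b) with $\kappa_m^{\mathcal W}$ in place of $\kappa_m$. With $\Lambda=\log\frac{U|\mathcal W|\log(eR)}{\rho\delta}$, it is at most*

$$C\Big(d\,\kappa^{\mathcal W}_m(\Phi,\varepsilon-4\gamma)\,\Lambda^2+d+\frac{U(k\Lambda+\log R)}{\rho^2}\Big).$$

*Proof of the lower bound.* To reduce to $k$ pairs, maximize $\sum_j\lambda_j$ without increasing any of the $k$ sums $\sum_j\lambda_j\mathsf h^2(a_i^j,b_i^j)$. Feasibility now gives $\sum_j\lambda_j\sum_in_i\eta_{ij}\le\mathsf{cost}(\mathbf n)$. So (9) holds with $N$ equal to the cost budget, which also bounds the number of samples. The rest of Section 6 is unchanged.

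*Proof of the upper bound.* Use the new $\Lambda$, and replace $d/k$ by $d/U$ in $n_0$. Then (4), (5) and Lemma 1 still hold. Take

$$v=\big\lceil8\rho^{-2}\log(6kR(B+1)^k/\delta)\big\rceil.$$

Given the training streams, Step 1 of the algorithm can produce at most $(B+1)^k$ hypotheses, one for each $\mathbf n\in\mathcal N^k$. A union bound with Lemma 5(iii) gives the conclusion of Lemma 2 for all of them. We remove the horizon $\bar T$.

Keep a budget $y_w$, initially $d/|\mathcal W|$, and a counter for each menu item. Let $n_i$ be the smallest element of $\mathcal N$ that is at least $\sum_wy_ww_i$, or $\bar n$ if there is none. In Step 3, add $\langle w,g^t\rangle\le1$ to the counter of $w$. When it reaches one, reset it and double $y_w$.

Accuracy and (6) follow as before. Since $g_i^t=0$ when $n_i^t=\bar n$, we have

$$\sum_wy_w\langle w,g^t\rangle\le\sum_in_i^tg_i^t\le2\Gamma.$$

After $T$ failed tests, therefore, $\sum_wy_w\le d+2\Gamma T$. Each budget has doubled at most $D=\log_2(|\mathcal W|(1+2\Gamma T/d))$ times, so $\sum_t\langle w,g^t\rangle\le2D+1$ for every $w$. Step 4 of Section 5.2 now gives

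$$T\le(2D+1)\,\kappa_m^{\mathcal W}(\Phi,\varepsilon-4\gamma),\qquad T\rho^2\le\sum_{t,i}g_i^t\le U(2D+1).$$

The second inequality and the definition of $D$ force $D=O(\Lambda)$. Finally, $n_i\le n_0+2\sum_wy_ww_i$, so spending $U(n_0+v)+2\sum_wy_w$ suffices. ∎

## 9 Discussion

Theorem 1 reduces the minimax sample complexity of MDL to a packing problem for the objective. By linear programming duality, the largest feasible weight of a decoy family equals

$$\min\Big\{\sum_in_i:\ \mathbf n\ge0,\ \sum_in_i\,\mathsf h^2(a_i^j,b_i^j)\ge1\text{ for all }j\Big\}.$$

After multiplication by $d$, this is the cheapest allocation that exposes all the decoys when they are known in advance. Algorithm 1 matches the worst such allocation, up to logarithms, while discovering the decoys as it runs.

Three limitations remain. First, the additive evaluation cost is necessary for the maximum but not for every objective, so the case of small $d$ is not fully characterized. Second, the lower bound concerns mixtures over a worst-case class. A particular class, or a nonlinear aggregate of binary classifiers, may do better. Third, the results are statistical, and Steps 1 and 2 of the algorithm can be computationally hard.

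## Appendix A Auxiliary facts

**Lemma 5.**

*(i) $\mathsf h$ is a metric bounded by one, $\mathsf h^2$ is jointly convex, and $\mathsf h^2(a,b)\le\|a-b\|_\infty\le\sqrt2\,\mathsf h(a,b)$.*

*(ii) For distinct $p,q\in[0,1]$, $\ \mathsf h^2(p,q)\le(p-q)^2/\min\{p+q,\,2-p-q\}$.*

*(iii) If $\hat p$ is the average of $n$ i.i.d. vectors in $[0,1]^R$ with mean $p$, then $\mathbb P(\mathsf h(\hat p,p)>x)\le2Re^{-2nx^2}$.*

*(iv) If $dP/dQ\le F$, then $\mathsf{KL}(P\|Q)\le(4+2\log F)\,\mathsf H^2(P,Q)$.*

*Proof.* Part (i) lists standard properties of the Hellinger distance, and they are preserved by taking maxima over entries.

For (ii), write $2\mathsf h^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ to each term.

For (iii), the inequality of Hoeffding (1963) bounds the probability that a scalar average lies beyond $q$, on the side away from its mean $p$, by $\exp(-n\,\mathsf{KL}(\mathsf{Ber}(q)\|\mathsf{Ber}(p)))$. Use $\mathsf{KL}\ge2\mathsf H^2$ and a union bound.

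Part (iv) is due to Birgé and Massart (1998). It follows by integrating $x\log x-x+1\le(2+\log\max\{x,1\})(\sqrt x-1)^2$ against $Q$, with $x=dP/dQ$. ∎

## Appendix B Proofs of the lemmas for the upper bound

### B.1 Proof of Lemma 1

**Step 1: symmetrization.** Let $\widehat L'$ be computed from an independent copy of the training streams. Put

$$X_i(h)=\max_{n\in\mathcal N}n\,\psi\big(\widehat L_{i,n}(h),L_i(h)\big),\qquad Y_i(h)=\max_{n\in\mathcal N}n\,\psi\big(\widehat L_{i,n}(h),\widehat L'_{i,n}(h)\big).$$

The function $\psi$ is convex in its second argument, and $\mathbb E\widehat L'_{i,n}(h)=L_i(h)$. Jensen's inequality gives

$$\mathbb E\sup_he^{\frac14\sum_iX_i(h)}\le\mathbb E\sup_he^{\frac14\sum_iY_i(h)}.$$

Swap each training point with its copy, independently with probability $1/2$. This preserves the joint law. Condition on the $2k\bar n\ge d$ points, so that only the swaps are random. At most $(2ek\bar n/d)^d$ loss patterns remain.

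**Step 2: one pattern.** Fix $h,i,n$ and one of the $R$ losses. Let $p,q$ be its two empirical averages. The number $\nu=\min\{p+q,2-p-q\}$ does not depend on the swaps, and $p=q$ if $\nu=0$.

If $\nu>0$, write $n(p-q)=\sum_{l\le n}\sigma_l\Delta_l$, where the $\sigma_l$ are independent signs and the $\Delta_l$ are differences of losses. Since $|x-y|\le\min\{x+y,2-x-y\}$ on $[0,1]^2$, we have $\sum_l\Delta_l^2\le\sum_l|\Delta_l|\le n\nu$. Lemma 5(ii) and Hoeffding's inequality give

$$\mathbb P\big(\mathsf h^2(p,q)>x\big)\le2e^{-nx/2}.$$

By a union bound and the choice of $n_0$, for $y\ge0$,

$$\mathbb P(Y_i(h)>y)\le2R\sum_{n\in\mathcal N}e^{-n\rho^2/32}e^{-y/2}\le\frac{e^{-y/2}}k .$$

Integrating this tail yields $\mathbb Ee^{Y_i(h)/4}\le1+1/k$. The swaps are independent across $i$, so $\mathbb Ee^{\frac14\sum_iY_i(h)}\le e$.

**Step 3: all patterns.** Summing over patterns gives $\mathbb E\sup_he^{\frac14\sum_iX_i(h)}\le e(2ek\bar n/d)^d$. Markov's inequality completes the proof. ∎

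### B.2 Proof of Lemma 2

Fix $i$. Condition on all training streams and on the validation sets of the other distributions.

For each $A\subseteq[\bar T]$ with $|A|\le B$, consider the following simulation. Run Steps 1 and 3 of the algorithm for $\bar T$ rounds, except that $n_i$ is doubled exactly in the rounds of $A$. This simulation never reads validation set $i$, because each other counter uses only its own row of $V$.

All the simulations together produce at most $(\bar T+1)^{B+1}$ hypotheses, and these are independent of validation set $i$. By Lemma 5(iii), they all satisfy $\mathsf h(V_i(h),L_i(h))\le\rho/4$ except with probability

$$2R(\bar T+1)^{B+1}e^{-v\rho^2/8}\le\frac{\delta}{3k}.$$

The actual run doubles $n_i$ at most $B$ times, so its hypotheses form a prefix of one of these simulations. A union bound over $i$ finishes the proof. ∎

## Appendix C Proofs of the lemmas for the lower bound

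### C.1 Proof of Lemma 3

Assume $\eta>0$. Let $t$ be uniform on $[-1,1]$, and put $g(t)=\operatorname{sgn}(t)\min\{1,2\sqrt{\eta/|t|}\}$. The two laws with densities $1+g$ and $1-g$ relative to the uniform law have squared Hellinger distance

$$1-\mathbb E\sqrt{1-g^2}\le\mathbb Eg^2=\int_0^1\min\{1,4\eta/t\}\,dt\le4\eta\log(e/\eta).$$

For each coordinate $r$, we construct $\varphi_r:[-1,1]\to[0,1]$ with

$$\mathbb E\varphi_r=\mu:=\frac{a_r+b_r}2,\qquad\mathbb E[\varphi_rg]=\Delta:=\frac{a_r-b_r}2 .$$

By complementing, we may assume $\mu\le1/2$, and the case $\mu=0$ is trivial. Since $|\sqrt{a_r}-\sqrt{b_r}|\le\sqrt{2\eta}$ and $\sqrt{a_r}+\sqrt{b_r}\le2\sqrt\mu$,

$$|\Delta|\le\min\{\mu,\sqrt{2\eta\mu}\}=\mu\,g(2\mu).$$

The indicators of $[0,2\mu]$ and $[-2\mu,0]$ both have mean $\mu$. Their inner products with $g$ are at least $\mu g(2\mu)$ and at most $-\mu g(2\mu)$, respectively. A convex combination of them gives $\varphi_r$.

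Now draw $t$ from density $1+g$ or $1-g$, and then draw independent bits with means $\varphi_r(t)$. The resulting laws $P,P'$ have means $a,b$. The data processing inequality gives the bound on $\mathsf H^2(P,P')$. ∎

### C.2 Proof of Lemma 4

Put $I=\frac1{100}\log M$. Abort the learner just before any query that would make $\sum_in_iK_i>I$. Runs in $E$ are unaffected, and we count aborted runs as outside $E$. It suffices to bound $\mathbb P_u(E,\ u\notin S)$ from below for this modified learner. Pad all runs with empty steps to a common length $N$. The chain rule gives $\mathsf{KL}(\mathbb P_u\|\mathbb P_0)\le I$.

**Step 1: truncating the likelihood ratios.** Let $Z_t^u$ be the likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ after $t$ steps. Let $A_u$ be the event that it reaches $\sqrt M$. Let $Y_u$ be its value at the first such time, or at time $N$ if there is none. By optional stopping,

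$$Y_u\le F\sqrt M,\qquad\mathbb E_0Y_u=1,\qquad\mathbb P_0(A_u)\le M^{-1/2},\qquad\mathbb E_0[Y_u\mathbf 1_{A_u}]=\mathbb P_u(A_u).$$

Data processing for the event $A_u$ gives $\mathbb P_u(A_u)\cdot\frac12\log M\le I+\log2$. Since $M$ is large, $\mathbb P_u(A_u)\le1/20$.

**Step 2: a second moment bound.** Fix $u\ne u'$. At each step, the product of the two stopped ratios is multiplied by one of $f_i^uf_i^{u'}$, $f_i^u$, $f_i^{u'}$ or $1$. The past determines which, and each has mean one under the null. Thus $\mathbb E_0[Y_uY_{u'}]=1$. The average $\bar Y=\frac1M\sum_uY_u$ consequently has variance at most $F/\sqrt M$.

**Step 3: changing measure.** Outside $A_u$ we have $Y_u=Z_N^u$. Hence

$$\mathbb P_u(E,\ u\notin S)\ge\mathbb E_0[Y_u\mathbf 1_E\mathbf 1_{u\notin S}]-\tfrac1{20}.$$

Average over $u$ and use $|S|\le F$ on $E$. The result is at least

$$\mathbb E_0[\bar Y\mathbf 1_E]-\frac{F^2}{\sqrt M}-\frac1{20}\ \ge\ \mathbb P_0(E)-\frac{\sqrt F}{M^{1/4}}-\frac{F^2}{\sqrt M}-\frac1{20}\ \ge\ \mathbb P_0(E)-\frac1{10}.\qquad∎$$

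## Appendix D Proof of Theorem 2

A 1-Lipschitz objective is $(\gamma,\gamma/2)$-regular. Theorem 1 with $\gamma=\varepsilon/8$ gives

$$
\widetilde\Omega\big(d\kappa_m(\Phi,2\varepsilon)\big)\le\mathsf N_m\le\widetilde O\Big(d\kappa_m(\Phi,\varepsilon/2)+d+\frac{k\log(eR)}{\varepsilon^2}\Big). \tag{10}
$$

Below we estimate $\kappa_m(\Phi,\varepsilon)$. These estimates are then substituted into (10) at scales $2\varepsilon$ and $\varepsilon/2$.

For upper bounds, fix a decoy family with feasible weights of total $\kappa$. Let $(a,b)$ be a random pair drawn with probabilities $\lambda_j/\kappa$, and put $\theta=\max_j\Phi(a^j)$. For every $i$,

$$
\mathbb E\,\mathsf h^2(a_i,b_i)\le1/\kappa,\qquad\mathbb E\|a_i-b_i\|_\infty^2\le2/\kappa. \tag{11}
$$

For a 1-Lipschitz objective, every pair differs by more than $\varepsilon$ in some entry. Summing (11) over $i$ then gives $\kappa\le2k/\varepsilon^2$.

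For lower bounds, we use $\mathsf h^2(\frac12,\frac12+x)\le2x^2$ for $0\le x\le\frac12$, which follows from Lemma 5(ii).

### D.1 Quasi-convex objectives

**Upper bound.** Quasi-convexity and (2) give $\Phi(\mathbb Ea)\le\theta<\Phi(\mathbb Eb)-\varepsilon$. Joint convexity and (11) give $\mathsf h^2(\mathbb Ea,\mathbb Eb)\le1/\kappa$. So every $(\varepsilon,\rho)$-regular quasi-convex objective has

$$\kappa_\infty(\Phi,\varepsilon)\le\rho^{-2}.$$

For a 1-Lipschitz objective this is $O(\varepsilon^{-2})$.

**Lower bound for the largest entry.** The single pair $a\equiv\frac12$, $b\equiv\frac12+2\varepsilon$ gives $\kappa_m=\Omega(\varepsilon^{-2})$ for all $m$. It remains to prove

$$
\mathsf N_m=\Omega\big(k\log(eR)/\varepsilon^2\big). \tag{12}
$$

Take two hypotheses $\sigma\in\{0,1\}$, data $z\in\{0,1\}^{2\times R}$ and losses $\ell(\sigma,z)=z_\sigma$. Under the null, all bits are independent and fair. Given a learner with budget $N$, choose $\sigma$ with $\mathbb P_0(\pi(\sigma)\ge\frac12)\ge\frac12$, and choose $i$ with $\mathbb E_0n_i\le N/k$.

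Alternative $u\in[R]$ raises the mean of $z_{\sigma,u}$ under $\mathcal D_i$ to $\frac12+4\varepsilon$. Under any alternative, $\mathsf{OPT}=\frac12$ and the learner fails whenever $\pi(\sigma)\ge\frac12$.

Suppose $N\le ck\log(eR)/\varepsilon^2$. There are two cases.

- If $R$ exceeds a universal constant, apply Lemma 4 with $M=R$, $F=2$, $K_i=64\varepsilon^2$ and all other $K_{i'}=0$. Take $S=\emptyset$ when $\pi(\sigma)\ge\frac12$, and $S=[R]$ otherwise. Markov's inequality gives $\mathbb P_0(E)\ge0.4$. Some alternative then has failure probability at least $0.3$.
- If $R$ is bounded, then $\mathsf{KL}(\mathbb P_0\|\mathbb P_1)=O(\varepsilon^2N/k)$. Pinsker's inequality gives the same conclusion.

This proves (12).

### D.2 Trimmed maxima

**Upper bound.** Let $S$ be the set of the $s$ largest coordinates of $a$, with ties broken by index. We extract a core greedily, as in proofs of the sunflower lemma. Start with $Z=\emptyset$. While some $i\notin Z$ has $\mathbb P(i\in S\mid Z\subseteq S)>\varepsilon/2$, add it to $Z$.

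At the end $|Z|\le s$, and the event $G=\{Z\subseteq S\}$ has probability at least $(\varepsilon/2)^s$. For $i\notin Z$ we have $\mathbb E[a_i\mid G]\le\theta+\varepsilon/2$. By (11),

$$\mathbb E[b_i\mid G]\le\theta+\frac\varepsilon2+\sqrt{\frac{2(2/\varepsilon)^s}{\kappa}}.$$

By (2), the vector $\mathbb E[b\mid G]$ exceeds $\theta+\varepsilon$ in some coordinate outside $Z$. Hence $\kappa\le8\varepsilon^{-2}(2/\varepsilon)^s$. We also have $\kappa\le2k/\varepsilon^2$.

**Lower bound for fixed $s$.** Assume $\varepsilon\le1/(8s)$, and let

$$q=\Big\lfloor\min\Big\{\Big(\frac k{s+1}\Big)^{1/s},\ \frac1{8s\varepsilon}\Big\}\Big\rfloor\ge1 .$$

Reserve $sq$ *marker* coordinates $(l,x)\in[s]\times[q]$ and one *private* coordinate for each word $j\in[q]^s$. These fit because $sq+q^s\le k$.

Let $a^j$ equal $\frac34$ at the $s$ markers $(l,j_l)$ and $\frac12$ elsewhere. Then $\Phi_s(a^j)=\frac12$. Obtain $b^j$ by raising the private coordinate of $j$ to $\frac12+3\varepsilon$.

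Consider any distribution on words and the corresponding mixture of the $b^j$. Marker $(l,x)$ exceeds $\frac12+\varepsilon$ exactly when $\mathbb P(j_l=x)>4\varepsilon$. Each position $l$ has at least one such marker, since $1/q>4\varepsilon$.

If there are only $s$ such markers, they spell a word of probability at least $1-4sq\varepsilon\ge\frac12$. The private coordinate of that word then also exceeds $\frac12+\varepsilon$. So at least $s+1$ coordinates always do, which proves (2).

Distinct pairs differ in distinct coordinates, so the weights $1/(18\varepsilon^2)$ are feasible. Therefore

$$\kappa_\infty\ge\frac{q^s}{18\varepsilon^2}=\Omega_s\big(\varepsilon^{-2}\min\{k,\varepsilon^{-s}\}\big).$$

For the additive term, apply (12) to $k-s$ distributions and add $s$ distributions on which every loss equals one.

**Lower bound for large $s$.** If $C\log k\le s\le k/3$, use the same construction with $q=2$. Keep only $k-2s$ words, at pairwise Hamming distance at least $s/4$. Random words have this property with positive probability.

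If only $s$ markers exceed $\frac12+\varepsilon$, the expected distance to the word they spell is at most $4\varepsilon s$. At least half of the mass then lies within distance $8\varepsilon s<s/8$ of that word. This ball contains at most one retained word, whose private coordinate exceeds $\frac12+\varepsilon$. Thus $\kappa_\infty=\Omega(k/\varepsilon^2)$.

If $s>k/3$, let every $b^j$ equal $\frac12+2\varepsilon$ on the first $s+1$ coordinates and $\frac12$ elsewhere. For $j\le s+1$, obtain $a^j$ by lowering coordinate $j$ to $\frac12$. This again gives $\kappa_\infty=\Omega(k/\varepsilon^2)$.

### D.3 Small ensembles

**Lower bound.** For $m\le1/(8\varepsilon)$ and $j\in[k]$, take $a^j\equiv\frac12$ and $b^j=a^j+2m\varepsilon e_j$. Any average of $m$ of the $b^j$ has a coordinate at least $\frac12+2\varepsilon$. Hence $\kappa_m\ge k/(8m^2\varepsilon^2)$. Appendix D.1 supplies the terms $d/\varepsilon^2$ and $k/\varepsilon^2$.

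**Upper bound.** Let $\xi=(b-a)_+$ and $\tau=m\varepsilon/(2\log(2k))$. Suppose that $\kappa\ge64/\varepsilon^2$, and that either $\tau\ge1$ or $\kappa\ge4k/\tau^2$. By (11), the event $G=\{\max_i\xi_i\le\tau\}$ has probability at least $\frac12$, and $\mathbb E[\xi_i\mid G]\le\sqrt{4/\kappa}\le\varepsilon/4$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\big[e^{\xi_i/\tau}\mid G\big]\le e^{\varepsilon/(2\tau)}.$$

Draw $m$ independent pairs conditioned on $G$. For each $i$, the average of $\xi_i$ exceeds $\varepsilon$ with probability at most $e^{-m\varepsilon/(2\tau)}=1/(2k)$. So some average of $m$ of the $b^j$ has all coordinates at most $\theta+\varepsilon$, contradicting (2). We conclude that

$$\kappa_m\le\max\Big\{\frac{64}{\varepsilon^2},\ \frac{16k\log^2(2k)}{m^2\varepsilon^2}\Big\},$$

and that $\kappa_m\le64/\varepsilon^2$ when $m\ge2\log(2k)/\varepsilon$. Substitution into (10) completes the proof. ∎
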